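# Minimax Regret with Noisy Binary Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction of adversarially chosen binary labels. The learner sees each label only after class-conditional noise with known rates, and its regret is measured on the true labels. We prove two results.

First, we determine the minimax regret against adaptive adversaries for every comparator class and every monotone convex loss that satisfies a regularity condition. The answer is tight up to logarithmic terms and a constant of the loss. It is given by a Littlestone dimension whose nodes are weighted by the variance of the unbiased label estimator. The condition covers the 0-1, cost-weighted, absolute and squared losses, and the logistic loss with bounded scores.

Second, for every bounded loss and every class, clean regret $O(n^{\alpha})$ implies noisy regret $\tilde O(n^{1/(2-\alpha)})$, and this exponent cannot be improved. Our algorithms are explicit but not computationally efficient.

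## 1 Introduction

A learner that predicts sequentially often receives unreliable feedback, although it is judged on the truth. Natarajan et al. [2013] studied this problem for labels that are flipped at class-dependent rates. They constructed an unbiased estimator of any loss. For linear predictors and convex Lipschitz losses, they showed that gradient descent with unbiased gradients has regret $O(\sqrt n)$ on the true labels.

This leaves open what noise costs for a general loss and a general class. The obvious approach is to run a full-information algorithm on the corrected loss, but it can be far from optimal. The corrected label lies outside the range of the true labels. Consequently, a comparator that gains almost nothing on any true label can gain a great deal on the corrected ones. The example of Theorem 6, with many points, has this feature.

In this paper, we use the unbiased estimator to settle bets against a probability forecast, and we predict by best response to that forecast. Two choices of bets lead to the following results. Throughout, labels are binary and the noise rates are known.

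1. We characterize the minimax regret against adaptive adversaries by a weighted tree dimension, for every class and every regular monotone convex loss (Theorem 3). The bounds match up to logarithmic terms and the cube of the regularity constant, uniformly in the noise rates.
2. For these losses, the variance of the unbiased estimator governs the effect of noise. If every prediction is optimal for some probability bounded away from 0 and 1, then noise merely slows down time, up to the same kind of factors (Corollary 4).
3. For an arbitrary bounded loss, we convert any clean learner into a noise-tolerant one. Regret $n^\alpha$ becomes $\tilde O(n^{1/(2-\alpha)})$ (Theorem 5). In particular, logarithmic regret becomes at worst $\tilde O(\sqrt n)$.
4. This exponent is optimal for every $\alpha\in[0,1)$ (Theorem 6). For $\alpha=d/(d+1)$, it is attained by the clipped logarithmic loss over Lipschitz functions of $d$ variables (Corollary 7).

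### 1.1 Related Work

Unbiased estimates were used to predict noisy individual sequences by Weissman and Merhav [2001], and for linear and kernel predictors by Cesa-Bianchi et al. [2011]. Resler and Mansour [2019] treat finitely many experts with noisy binary losses. Ben-David et al. [2009] and Wu et al. [2024] give noise-tolerant mistake bounds when the true labels come from the class. In the batch setting, van Rooyen and Williamson [2015] ask how different corruptions should be compared, and give upper and lower bounds that need not match.

Without noise, sequential complexities determine the regret for the absolute loss [Rakhlin et al., 2015]. Their offset versions give matching rates under uniform curvature assumptions [Rakhlin and Sridharan, 2015]. The logarithmic loss has its own theory [Bilodeau et al., 2020, Liu et al., 2024]. For general bounded losses, Raman et al. [2023] characterize learnability, with a polynomial gap in the rates. Theorem 3 allows the curvature to vary and to include kinks. To our knowledge, it is new even for clean labels.

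The closest antecedent of Theorem 5 is the construction of experts that run a learner on a subsample with guessed labels [Raman et al., 2024]. Combined with unbiased losses, this technique gives the exponent $(2-\alpha)/(3-2\alpha)$. It turns clean rates $\log n$ and $\sqrt n$ into $n^{2/3}$ and $n^{3/4}$, up to logarithms. We obtain the optimal $n^{1/2}$ and $n^{2/3}$.

We borrow several tools:

- The forecaster uses defensive forecasting [Vovk et al., 2005] with the randomization of Foster [1999].
- The covers follow Littlestone [1988], Ben-David et al. [2009] and Daniely et al. [2015].
- Weighted trees appear in realizable regression [Attias et al., 2023], and algorithmic chaining in Gaillard and Gerchinovitz [2015].
- Our adversary hides its signal in the manner of the informed trader of Kyle [1985].

Section 2 sets up the problem and Section 3 gives the forecaster. Sections 4 and 5 contain the main results. Proofs are in Appendix A.

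## 2 Problem Setup and Background

Predictions lie in a compact set $\mathcal A$, labels lie in $\{0,1\}$, and the loss $\ell(a,y)$ is continuous in $a$. We write $\ell(a,p)=(1-p)\ell(a,0)+p\,\ell(a,1)$. The comparator class $\mathcal F$ is a nonempty set of functions from $\mathcal X$ to $\mathcal A$.

In round $t$, the adversary chooses $(x_t,y_t)$. The learner sees $x_t$ and makes a possibly randomized prediction $a_t$. It then sees $\tilde y_t$, which is $y_t$ flipped independently with probability $\rho_{y_t}$. We assume that $\kappa:=1-\rho_0-\rho_1>0$.

The adversary is *adaptive*: it may use everything from earlier rounds, including the noisy labels. It may stop at any time, and must stop after $n$ rounds. The minimax regret is

$$\tilde V_n=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\Big[\sum_t\ell(a_t,y_t)-\inf_{f\in\mathcal F}\sum_t\ell(f(x_t),y_t)\Big].$$

We write $V_n$ for the clean case $\rho_0=\rho_1=0$. The letter $C$ and the symbol $\lesssim$ refer to universal constants.

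The corrected label $z=(\tilde y-\rho_0)/\kappa$ satisfies $\mathbb E[z\mid y]=y$, and $\ell(a,z)$ is the unbiased loss of Natarajan et al. [2013]. The two values of $z$ are $1/\kappa$ apart and enclose $[0,1]$. If $y$ is Bernoulli with mean $p$, the variance of $z$ is

$$v(p)=(p+\rho_0/\kappa)(1-p+\rho_1/\kappa).$$

Let $\tau=(1+\rho_0/\kappa)(1+\rho_1/\kappa)$. This is of order $\kappa^{-2}$ for symmetric noise, and equals $\kappa^{-1}$ for one-sided noise. On $[0,1]$, the function $v$ is concave and

$$\tau\,p(1-p)\le v(p)\le\tau,\qquad |v'(p)|\le 1/\kappa\le\tau. \tag{1}$$

## 3 Method of Unbiased Bets

After seeing $x_t$, our learners draw a forecast $p_t\in[0,1]$ and predict a minimizer $\hat a(p_t)$ of $\ell(\cdot,p_t)$.

A *bettor* is a rule that maps $x_1,\dots,x_t$, the earlier forecasts, and a candidate forecast $p$ to a stake $h_t(p)$. We abbreviate $h_t=h_t(p_t)$. The bettor's profit in round $t$ is $h_t(y_t-p_t)$. The next lemma limits the profit of all bettors on the true labels, using only noisy labels.

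**Lemma 1.** *Let $\pi$ be a distribution on finitely many bettors with stakes in $[-\kappa/4,\kappa/4]$. Let $g$ be a further bettor with bounded stakes, and let $A\ge0$ and $\zeta>0$. There is a forecaster such that, against any adversary, some random variable $\Xi\ge0$ has the following properties.*

*(a) On every play, and for every distribution $\nu$ on the bettors,*

$$\mathbb E_{h\sim\nu}\sum_t\big[h_t(y_t-p_t)-8h_t^2v(p_t)\big]\le2\,\mathrm{KL}(\nu\|\pi)+\Xi .$$

*(b) $\ \mathbb E\big[\sum_tg_t(y_t-p_t)+A\,\Xi\big]\le2A+\zeta$.*

The distribution $\nu$ may be chosen in hindsight. To bound the regret, it therefore suffices to bound it by the profits of bettors with short descriptions.

## 4 Method of Weighted Trees

Call a loss *canonical* if $\mathcal A$ is an interval of length at most 1 and, up to a term depending only on $y$,

$$\ell(a,y)=\Phi(a)-ay,\qquad \Phi\text{ convex},\qquad c:=\Phi'\in[0,1]\text{ almost everywhere}.$$

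Every *monotone convex* loss on a compact interval has this form after rescaling and reparametrization. Here monotone convex means that $\ell(\cdot,0)$ is convex and nondecreasing, while $\ell(\cdot,1)$ is convex and nonincreasing. Indeed, take $\ell(\cdot,0)-\ell(\cdot,1)$ as the new parameter, which is the canonical link [Reid and Williamson, 2010]. Each prediction minimizes $\ell(\cdot,p)$ for some $p\in[0,1]$, so $\Phi$ has a supporting line of slope $p$ there.

For predictions $a<b$, define

$$s=b-a,\qquad q=\frac1s\int_a^bc(u)\,du,\qquad e=\ell(a,q)-\min_{a'}\ell(a',q).$$

The two predictions tie at label probability $q$, and $e$ is the amount saved there by the best compromise. The *regularity* of the loss is

$$\gamma=\inf\Big\{1-\frac{e}{s\,q(1-q)}\ :\ a<b,\ 0<q<1\Big\},$$

with $\gamma=1$ if there is no such pair. We call the loss *regular* if $\gamma>0$. Rescaling does not change $\gamma$.

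**Lemma 2.** *Every pair satisfies $0\le e\le s\,q(1-q)$. Moreover:*

- *$\gamma=1$ for the absolute loss, and for the randomized 0-1 loss with any class costs;*
- *$\gamma\ge1/2$ for the squared loss on $[0,1]$;*
- *$\gamma\ge1/(1+2B)$ for the logistic loss with scores in $[-B,B]$;*
- *$\gamma\ge\delta$ whenever $\delta\le c\le1-\delta$.*

The hinge loss on $[-1,1]$ is the absolute loss. On a larger interval it is canonical but not regular.

At accuracy $\varepsilon$, give the pair $a<b$ the weight

$$\omega_\varepsilon(a,b)=\frac{s^2\,v(q)}{\varepsilon+e}\cdot\mathbf 1\{s\,q(1-q)>\varepsilon\}.$$

The numerator is the variance of the corrected loss difference at the tie. The indicator discards pairs in which one prediction is nearly as good as the other on both true labels.

Consider a finite binary tree whose internal nodes carry triples $(x,a,b)$ with $a<b$. The two edges below such a node carry the constraints $f(x)=a$ and $f(x)=b$. The tree is *shattered* if the constraints on each root-to-leaf path are satisfied by some $f\in\mathcal F$. Its weight is the smallest sum of $\omega_\varepsilon$ along such a path.

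Let $D_\varepsilon(\mathcal F)$ be the supremum of the weights of shattered trees, and put

$$\mathfrak D_n=\inf_{0<\varepsilon\le1}\{\varepsilon n+D_\varepsilon(\mathcal F)\}.$$

Our first main result shows that $\mathfrak D_n$ determines the minimax regret.

**Theorem 3.** *Let the loss be canonical, and let the functions in $\mathcal F$ take at most $N$ distinct values in total. For all noise rates, all $n\ge1$ and all $\varepsilon\in(0,1]$,*

$$\frac{\gamma^3}{1024}\,\mathfrak D_n\ \le\ \tilde V_n\ \le\ C\ln^2(4/\varepsilon)\,\ln(nN+1)\,\big(\varepsilon n+D_\varepsilon(\mathcal F)\big).$$

Any class can be rounded to $n+1$ values, changing the regret by at most 1. Also, $D_\varepsilon$ is nonincreasing in $\varepsilon$. Hence, for an arbitrary class and $n\ge2$, with $\mathfrak D_n$ computed after rounding,

$$\frac{\gamma^3}{1024}\,\mathfrak D_n-1\ \le\ \tilde V_n\ \le\ C\ln^3 n\,(\mathfrak D_n+1).$$

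The upper bound does not require regularity. The lower bound uses the adversary's access to past noisy labels.

The noise rates enter $\mathfrak D_n$ only through $v$. This gives comparisons that hold for each class separately.

**Corollary 4.** *Let the loss be canonical and regular, let $\mathcal F$ be arbitrary, and let $n\ge2$.*

*(a) Suppose a second pair of noise rates has variance function $v^*$ and minimax regret $\tilde V^*$. If $v\le\Lambda v^*$ with $0<\Lambda\le n$, then*

$$\tilde V_n\le C\gamma^{-3}\ln^3n\,\big(\Lambda\tilde V^*_{\lceil n/\Lambda\rceil}+1\big).$$

*(b) If $\delta\le c\le1-\delta$ and $\tau\le n$, then $\tilde V_n+1$ and $\tau V_{\lceil n/\tau\rceil}+1$ agree within a factor $C\delta^{-4}\ln^3n$.*

In case (b), $\tau$ noisy rounds are worth one clean round, and fast rates survive. Near $q=0$ or $q=1$ the situation changes, because the clean variance vanishes while the noisy variance need not. We next determine how much can be lost.

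## 5 Method of Selective Replay

We now drop convexity and regularity. The bettors run copies of a clean learner on selected past examples. Replaying an example with the label that the forecast expected costs almost no description length, so only surprising labels have to be described. We replay those labels selectively, which forces copies run at different sampling rates to nearly agree. The copies can then be chained.

**Theorem 5.** *Let the loss take values in $[0,1]$, and let $\mathcal F$ be arbitrary. For all noise rates, $n\ge2$ and $m\ge1$,*

$$\tilde V_n\le C\ln^4n\,\Big(\frac nm\,(V_m+1)+\tau m\Big).$$

*In particular, if $V_m=O(m^\alpha)$ with $0\le\alpha<1$, then for $n\ge\tau$,*

$$\tilde V_n=\tilde O\big(\tau^{\frac{1-\alpha}{2-\alpha}}\,n^{\frac1{2-\alpha}}\big).$$

The bound is tight even against an adversary that fixes its sequence in advance. We assume $\rho_0>0$; the case $\rho_1>0$ is symmetric.

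**Theorem 6.** *For every $\delta\in(0,1/8]$ and integer $K\ge1$, there are a loss with values in $[0,1]$ and a class such that, for all $m$ and $n$,*

$$V_m\le\min\{K,2\delta m\},\qquad \tilde V_n\ge\tfrac1{192}\min\{\delta n,\ K\rho_0\tau/\delta\}.$$

*The lower bound holds for oblivious adversaries. Consequently, for each $\alpha\in[0,1)$ and each sufficiently large $n$, some problem has $V_m\le2m^\alpha$ for all $m$ and*

$$\tilde V_n\ge\tfrac1{384}(\rho_0\tau)^{\frac{1-\alpha}{2-\alpha}}\,n^{\frac1{2-\alpha}}.$$

The worst case occurs in a standard problem. For the logarithmic loss and Lipschitz functions on $[0,1]^d$, the clean regret has order $n^{d/(d+1)}$ [Bilodeau et al., 2020].

**Corollary 7.** *Fix $d\ge1$ and noise rates that are not both zero. Take the logarithmic loss on $\mathcal A=[1/n,1-1/n]$, and let $\mathcal F$ consist of the 1-Lipschitz functions from $[0,1]^d$ to $\mathcal A$. Then $\tilde V_n=\tilde\Theta\big(n^{(d+1)/(d+2)}\big)$.*

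## 6 Conclusions and Future Work

For regular monotone convex losses, the variance of the unbiased estimator at the points where comparators tie determines the cost of label noise, up to logarithmic terms and a constant of the loss. For arbitrary bounded losses, noise can raise the regret exponent from $\alpha$ to $1/(2-\alpha)$, and no further.

We have not characterized the regret class by class for irregular losses or for oblivious adversaries. Efficient algorithms, larger label sets and unknown noise rates are also left open.

## A Proofs

*Proof of Lemma 1.* For each stake $h=h_t(p)$, choose $\beta$ between $0$ and $2h$ such that $\beta-\beta^2v'(p)=h$. This is possible by the intermediate value theorem, since $|4hv'(p)|\le1$. In particular, $|\beta|\le\kappa/2$.

Let $\psi=\ln\mathbb E\exp(\beta(z-p))$, computed for a corrected label $z$ with mean $p$. Since $\exp(u)\le1+u+u^2$ for $|u|\le1$, we have $0\le\psi\le\beta^2v(p)$. As $z$ takes only two values, we can write

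$$\exp(\beta(z-p)-\psi)=1+\hat\beta\,(z-p),\qquad|\hat\beta|\le2.$$

Let $W_t(h)$ be the product of these factors over the first $t$ rounds, and let $W_t=1+\mathbb E_\pi W_t(h)$. In round $t$, the learner computes

$$Q(p)=g_t(p)+A\,\mathbb E_\pi\big[W_{t-1}(h)\hat\beta_t(p)\big]/W_{t-1}$$

on the grid $\{0,1/M,\dots,1\}$, and forecasts as follows.

- If $Q(0)\le0$, it forecasts $0$.
- Otherwise, if $Q(1)\ge0$, it forecasts $1$.
- Otherwise, $Q$ changes sign between two adjacent grid points. It randomizes between them so that $\mathbb EQ(p_t)=0$.

In every case, $\mathbb E[Q(p_t)(y_t-p_t)]\le\sup|Q|/M$ for either value of $y_t$. By unbiasedness and $\ln(1+u)\le u$,

$$g_t(y_t-p_t)+A\,\mathbb E[\ln W_t-\ln W_{t-1}\mid\text{past},x_t,y_t,p_t]\le Q(p_t)(y_t-p_t).$$

Since $Q$ is uniformly bounded, a sufficiently large $M$ gives

$$\mathbb E\Big[\sum_tg_t(y_t-p_t)+A\ln W\Big]\le A\ln2+\zeta,$$

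where $W$ is the final value of $W_t$.

Next, $\mathbb E[\exp(\beta(y-z))\mid y]\le\exp(\beta^2v(y))$. Therefore

$$W'=1+\mathbb E_\pi\exp\sum_t\big[\beta_t(y_t-z_t)-\beta_t^2v(y_t)\big]$$

has expectation at most 2. Taking $\Xi=\ln W+\ln W'$ proves (b).

The variational formula for relative entropy gives

$$\begin{aligned}
\mathbb E_\nu\sum_t[\beta_t(z_t-p_t)-\beta_t^2v(p_t)]&\le\mathrm{KL}(\nu\|\pi)+\ln W,\\
\mathbb E_\nu\sum_t[\beta_t(y_t-z_t)-\beta_t^2v(y_t)]&\le\mathrm{KL}(\nu\|\pi)+\ln W'.
\end{aligned}$$

Add these inequalities, and use $v(y_t)\le v(p_t)+v'(p_t)(y_t-p_t)$ and $\beta_t^2\le4h_t^2$. This proves (a). □

*Proof of Lemma 2.* Define

$$\chi_p(c)=\begin{cases}c/p&c<p,\\1&c=p,\\(1-c)/(1-p)&c>p.\end{cases}$$

If $q\in\{0,1\}$, then $c=q$ almost everywhere on $[a,b]$, so $e=0$. Otherwise, choose a minimizer $\hat a\in[a,b]$ of $\ell(\cdot,q)$. Then $e=\int_a^{\hat a}(q-c)=\int_{\hat a}^b(c-q)$, and hence

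$$1-\frac e{s\,q(1-q)}=\frac1s\int_a^b\chi_q(c(u))\,du\in[0,1].$$

For the absolute and randomized 0-1 losses, $c$ is constant, so $e=0$.

For the squared loss, $c$ runs linearly from $q-h$ to $q+h$, where $h\le\min\{q,1-q\}\le2q(1-q)$. Thus $e=sh/4\le s\,q(1-q)/2$.

For the unscaled logistic loss, $\ln c$ and $\ln(1-c)$ are 1-Lipschitz. Thus $\chi_q(c(u))\ge\exp(-|u-\hat a|)$. The average of this bound over $[a,b]$ is at least $(1-\exp(-s))/s\ge1/(1+s)$, and $s\le2B$.

Finally, $\chi_q(c)\ge\delta$ when $\delta\le c\le1-\delta$. □

*Proof of Theorem 3 (upper bound).* Write $\omega=\omega_\varepsilon$ and $D=D_\varepsilon(\mathcal F)$, and assume $D<\infty$. If $\omega(a,b)>0$, then $\varepsilon+e<2s\,q(1-q)$ and $s>4\varepsilon$. By (1), every nonzero weight therefore satisfies

$$2\varepsilon\tau<\omega\le\tau/\varepsilon,\qquad s\le2\kappa\,\omega. \tag{2}$$

Let $\lambda_k=2^k\varepsilon\tau$. Let $J\ge1$ be the least integer with $\lambda_J\ge\min\{D,\tau/\varepsilon\}$. Then $J\lesssim\ln(4/\varepsilon)$ and $\sum_{k=2}^J\lambda_k\le4D$.

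**Step 1: nested sets with short descriptions.** Fix $f\in\mathcal F$. For each $1\le k<J$, maintain a class $\mathcal G$, initially $\mathcal F$. Let $\mathcal G_{x,a}$ be the set of its members that take the value $a$ at $x$, and put $D_\varepsilon(\emptyset)=-\infty$. In round $t$, form

$$T_t^k=\{a:\ D_\varepsilon(\mathcal G_{x_t,a})>D_\varepsilon(\mathcal G)-\lambda_k\}.$$

Joining two trees at a new root shows that

$$D_\varepsilon(\mathcal G)\ge\omega(a,b)+\min\{D_\varepsilon(\mathcal G_{x_t,a}),D_\varepsilon(\mathcal G_{x_t,b})\}.$$

Hence all pairs in $T_t^k$ have weight at most $\lambda_k$.

If $f(x_t)\notin T_t^k$, make a *correction*: replace $T_t^k$ by $\{f(x_t)\}$, and replace $\mathcal G$ by $\mathcal G_{x_t,f(x_t)}$. A correction lowers the dimension by at least $\lambda_k$ and keeps $f$ in $\mathcal G$. There are therefore at most $D/\lambda_k$ corrections. Their list of times and values has at most $(nN+1)^{D/\lambda_k}$ possibilities. Given this list, the sets can be computed online.

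Let $S_t^J=\{f'(x_t):f'\in\mathcal F\}$, and let $S_t^k=S_t^{k+1}\cap T_t^k$ for $k<J$. Each of these sets contains $f(x_t)$. Pairs in $S_t^k$ have weight at most $\lambda_k$; for $k=J$, this follows from (2) and trees with one internal node. By (2), pairs in $S_t^1$ have weight zero.

**Step 2: a chain for one round.** Suppress $t$, and write $\hat a=\hat a(p)$. Define

$$G(a)=\ell(\hat a,y)-\ell(a,y)=\int_{\hat a}^a(y-c(u))\,du,\qquad H(a)=(y-p)\int_{\hat a}^a\chi_p(c(u))\,du.$$

Let $E_p(a)=\ell(a,p)-\ell(\hat a,p)\ge0$. We have $c\le p$ to the left of $\hat a$, and $c\ge p$ to its right. Evaluating at $y=0$ and $y=1$, with $0/0=0$, gives

$$R(a):=H(a)-G(a)=\begin{cases}E_p(a)\,y/p&a\le\hat a,\\E_p(a)\,(1-y)/(1-p)&a\ge\hat a.\end{cases}$$

In particular, $R\ge0$.

Put $a^0=f(x_t)$. For $k\ge1$, let $a^k$ be the smallest minimizer of $\ell(\cdot,p)$ over $S_t^k$. Set

$$\theta_k=1-\frac k{2J},\qquad L_k=H(a^k)-\theta_kR(a^k).$$

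The regret against $f$ in this round is $L_0$, and

$$L_0\le H(a^J)+\sum_{k=1}^J(L_{k-1}-L_k). \tag{3}$$

Consider the $k$th link, with $a=a^{k-1}$ and $b=a^k$. Both lie in $S_t^k$, and $\ell(b,p)\le\ell(a,p)$. If $a=b$, the link is nonpositive. We treat $a<b$; the case $a>b$ follows by exchanging the labels.

Since $\ell(a,p)-\ell(b,p)=s(p-q)$, we have $p\ge q$. Let $\bar\chi$ be the average of $\chi_p(c(u))$ over $[a,b]$. Then $0\le\bar\chi\le1$ and $p\bar\chi\le q$, and

$$L_{k-1}-L_k=\theta_ks(q-y)+(1-\theta_k)s\bar\chi\,(p-y)-\frac{R(a)}{2J}. \tag{4}$$

*Links of weight zero.* The right side of (4) is at most $sq(1-y)$. Also, $sq(1-p)\le sq(1-q)\le\varepsilon$. Allowing for both orders of $a$ and $b$, the link is therefore at most

$$U(p,y)=\min\Big\{1,\frac\varepsilon{1-p}\Big\}(1-y)+\min\Big\{1,\frac\varepsilon p\Big\}y.$$

This function is nonnegative, affine in $y$ and independent of $f$. It satisfies $U(p,p)\le2\varepsilon$.

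*Links of positive weight.* Here $k\ge2$ and $p\ge q>0$. We first show that $R(a)\ge ey/p$.

Suppose $a<\hat a$. The function $p\mapsto E_p(a)$ is convex and nonnegative, and it vanishes at the right derivative of $\Phi$ at $a$, which is at most $q$. Hence $E_p(a)\ge E_q(a)=e$, as required. If instead $a\ge\hat a$, then $c\ge p\ge q$ on $(a,b)$. This forces $c=q$ there, so $e=0$.

Substituting in (4), and using $\theta_k\ge1/2$, we obtain

$$L_{k-1}-L_k\le\beta(y-p)-\frac{e+s|p-q|}{2J}, \tag{5}$$

where

$$\beta=-\theta_ks-(1-\theta_k)s\bar\chi-\frac e{2Jp}.$$

Since $e\le sq\le sp$, we have $|\beta|\le2s$. By (1), (2) and $\omega\le\lambda_k$,

$$\beta^2v(p)\le4s^2v(q)+\frac{4s^2|p-q|}\kappa\le8\lambda_k\big(\varepsilon+e+s|p-q|\big). \tag{6}$$

**Step 3: the bettors.** For each $2\le k\le J$, introduce a bettor for every choice of correction lists at levels $k-1,\dots,J-1$. It computes $a^{k-1}$ and $a^k$. If their weight lies in $(0,\lambda_k]$, it stakes $\beta/(128J\lambda_k)$. Otherwise, or if they are undefined, it stakes zero. By (2), all stakes have size at most $\kappa/4$.

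Give each level prior mass $1/J$, spread uniformly over its bettors. Give the remaining mass to the zero bettor. A point mass on a bettor of level $k$ then has relative entropy at most

$$K_k=\ln J+\frac{4D}{\lambda_k}\ln(nN+1).$$

Apply Lemma 1(a) to the bettor that has the correction lists of $f$. By (6), its variance term is cancelled by the negative term in (5), apart from $\varepsilon/(2J)$ per round. The links of positive weight at level $k$ thus sum to at most

$$\frac{\varepsilon n}{2J}+128J\lambda_k(2K_k+\Xi).$$

Let $g_t(p)$ be the slope in $y$ of $H(a^J)+J\,U(p,y)$. It does not depend on $f$. Put $A=128J\sum_{k=2}^J\lambda_k\le512JD$. By (3), the regret against every $f$ is at most

$$\sum_tg_t(y_t-p_t)+A\,\Xi+(2J+1)\varepsilon n+256J\sum_{k=2}^J\lambda_kK_k.$$

The last term is at most $CJ^2D\ln(nN+1)$. Lemma 1(b), with $\zeta\to0$, completes the proof. □

*Proof of Theorem 3 (lower bound).* Assume $\gamma>0$. Fix $\varepsilon$ and a shattered tree of weight $D'$. The adversary descends the tree, passing arbitrarily through nodes of weight zero.

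At a node $(x,a,b)$ of positive weight, define $\xi>0$ by

$$s\,\xi=e+\frac\gamma4(\varepsilon+e).$$

We have $e\le(1-\gamma)s\,q(1-q)$ and $\varepsilon<s\,q(1-q)$. Therefore $\xi\le(1-\gamma/2)q(1-q)$, and the interval

$$I=\Big[\frac\xi{1-q},\ 1-\frac\xi q\Big]$$

has length at least $\gamma/2$. Let $w_0$ be its midpoint.

The adversary draws a fresh hidden bit $\sigma$ with mean $w_0$. The value 1 selects the edge $f(x)=b$, and the value 0 selects $f(x)=a$. Let $w$ be the conditional mean of $\sigma$ given the noisy labels seen at this node. While $w\in I$, the adversary presents $x$ and draws $y$ with

$$\mathbb P(y=1\mid\sigma=1)=q+\frac\xi w,\qquad\mathbb P(y=1\mid\sigma=0)=q-\frac\xi{1-w}.$$

These are probabilities by the definition of $I$. When $w$ leaves $I$, the node is *finished*, and the adversary follows the selected edge. It stops at a leaf or after $n$ rounds. Some $f\in\mathcal F$ agrees with all selected edges, including that of an unfinished node.

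Condition on the learner's observations and on the bits of finished nodes. Then $y$ has mean $q$, and $\mathrm{Cov}(\sigma,y)=\xi$. The learner's expected loss is at least $\ell(a,q)-e$, while that of $f$ is $\ell(a,q)-s\xi$. Each round therefore contributes expected regret at least $\gamma(\varepsilon+e)/4$.

Since $z$ takes two values, the posterior mean changes by $\xi(z-q)/v(q)$ in each round. It is thus a martingale with conditional increment variance $\xi^2/v(q)$. Finishing the node requires $|w-w_0|\ge\gamma/4$. By optional stopping, conditionally on the history at entry to the node,

$$\mathbb E[\text{rounds at the node}]\ge\frac{\gamma^2v(q)}{16\,\xi^2}\,\mathbb P(\text{finished}).$$

As $\xi\le2(\varepsilon+e)/s$, the expected regret at the node is at least $\gamma^3\omega_\varepsilon(a,b)\,\mathbb P(\text{finished})/256$.

If a leaf is reached with probability at least $1/2$, summing over nodes gives regret at least $\gamma^3D'/512$. Otherwise, all $n$ rounds are played with probability at least $1/2$, and the regret is at least $\gamma\varepsilon n/8$. Taking the supremum over trees,

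$$\tilde V_n\ge\frac{\gamma^3}{512}\min\{\varepsilon n,D_\varepsilon(\mathcal F)\}.$$

Since $D_1=0$, we have $\mathfrak D_n\le n$. If $\mathfrak D_n>0$, choose $\varepsilon=\mathfrak D_n/(2n)$. The definition of $\mathfrak D_n$ gives $D_\varepsilon\ge\mathfrak D_n/2$, and the bound follows. If $\mathfrak D_n=0$, the adversary simply stops at once. □

*Proof of Corollary 4.* Round $\mathcal F$ to $n+1$ values. This changes the regret at horizon $j$ by at most $j/n$. For the rounded class, Theorem 3 gives the lower bound $\gamma^3\mathfrak D_j/1024$ at every horizon $j$. Replacing $\varepsilon$ by $\max\{\varepsilon,1/n\}$, it also gives the upper bound $C\ln^3n\,(\mathfrak D_j+j/n)$ for $j\le n$.

For (a), we have $D_\varepsilon\le\Lambda D^*_\varepsilon$, and hence $\mathfrak D_n\le\Lambda\mathfrak D^*_{\lceil n/\Lambda\rceil}$. Apply the upper bound to the left side and the lower bound to the right side. The rounding error on the right is at most $\Lambda\lceil n/\Lambda\rceil/n\le2$.

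For (b), mark clean quantities by a superscript 0, and let $j=\lceil n/\tau\rceil$. By (1), $\tau D^0_\varepsilon\le D_\varepsilon\le(2\tau/\delta)D^0_\varepsilon$. Since $n\le\tau j\le2n$,

$$\tfrac12\,\tau\mathfrak D^0_j\le\mathfrak D_n\le(2/\delta)\,\tau\mathfrak D^0_j.$$

The claim follows from the same two bounds and $\gamma\ge\delta$. □

*Proof of Theorem 5.* Put $V=V_m+1$ and $p_*=\max\{1/m,\sqrt{\tau/n}\}$. Note that $np_*\le2n/m+\tau m$. We may assume that $m\le n/8$ and $p_*\le1/2$, since otherwise the bound $\tilde V_n\le n$ suffices.

Take a clean learner with regret at most $V$ on sequences of length at most $m$. Regard its prediction as a distribution on $\mathcal A$, so that it is deterministic, and restart it after every $m$ examples. On any sequence of length $i$, its regret against any $f$ is then at most $V(1+i/m)$.

For a possibly mixed prediction $b$, let $\mathrm{sl}(b)=\ell(b,0)-\ell(b,1)\in[-1,1]$. Since $\hat a(p)$ is optimal at $p$,

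$$\ell(\hat a(p),y)-\ell(b,y)\le\big(\mathrm{sl}(b)-\mathrm{sl}(\hat a(p))\big)(y-p). \tag{7}$$

**Step 1: the bettors.** Partition $[0,1/2]$ into the *outer band* $[0,p_*)$ and the bands $[\bar p,2\bar p)\cap[0,1/2]$, where $\bar p=2^ip_*$ and $i\ge0$. For the outer band, set $\bar p=p_*$. Treat $(1/2,1]$ symmetrically, with the labels exchanged. We describe the bettors for one band in $[0,1/2]$. They stake zero on forecasts outside it.

A *counting bettor* stakes $\bar p/(8\tau)$ throughout the band. The outer band has no other bettors.

For any other band, define rates $r_j=2^{j-J}m/n$ for $1\le j\le J$, where $J\ge1$ is chosen so that $1\le r_1\bar pn<2$. This is possible because $m\bar p\ge1$.

A *script* is a word in $\{\text{skip},0,1\}^n$ that drives a copy of the clean learner. In round $t$, the copy makes a prediction at $x_t$. If $p_t$ is in the band and the $t$th letter is a label, the copy is then given $x_t$ with that label. Otherwise its state is unchanged. Under the prior of level $j$, the letters are independent. Each is $0$ with probability $r_j$, is $1$ with probability $1/n$, and is skip otherwise.

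Let $b_t^j$ be the prediction of a copy of level $j$, and let $b_t^0=\hat a(p_t)$. A bettor of level $j$ has independent scripts of levels $j$ and $j-1$; only one script is needed when $j=1$. With

$$d_t=\mathrm{sl}(b_t^j)-\mathrm{sl}(b_t^{j-1}),\qquad\eta_j=\frac{r_j}{2r_J},\qquad\mu_j=\frac{\eta_j\bar p}{64\tau},$$

it stakes $\mu_j(d_t-\eta_j|d_t|)$. All stakes have size at most $\kappa/4$.

Regard each counting bettor, and each pair of a band and a level, as one family. There are $M=O(\ln^2n)$ families, and we give them equal prior mass. Run the forecaster of Lemma 1 with $g=0$ and $A=\zeta=1$. Then $Z:=1+\ln M+\Xi$ satisfies $\mathbb EZ\lesssim\ln n$.

Now fix a complete play, a comparator $f$ and a band. Sums below run over the rounds whose forecast lies in this band, and expectations are over scripts only. Write $G_t=\ell(a_t,y_t)-\ell(f(x_t),y_t)$.

**Step 2: surprising labels are few.** Let $n_1=\sum_ty_t$. Apply Lemma 1(a) to the counting bettor. Since $\bar p^2n\ge\tau$,

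$$n_1\le3\bar pn+\frac{8\tau}{\bar p}(2\ln M+\Xi)\lesssim Z\bar pn.$$

By (7), $G_t\le2p_t$ when $y_t=0$. Always $|G_t|\le1$. Therefore

$$\sum_tG_t+\sum_{t:\,y_t=1}|G_t|\le B_0:=CZ\bar pn. \tag{8}$$

This bounds the regret in the outer band by $CZnp_*$. From now on we consider any other band.

**Step 3: selective replay.** For $0\le j\le J$, define the shortfall

$$u_t^j=G_t-\big(\mathrm{sl}(b_t^j)-\mathrm{sl}(a_t)\big)(y_t-p_t).$$

By (7), $u_t^j\le\ell(b_t^j,y_t)-\ell(f(x_t),y_t)$.

For $j\ge1$, define a distribution $\nu_j$ on scripts, letter by letter. Letters outside the rounds of this band follow the prior. In the rounds of this band, the letter is either $y_t$ or skip, and it is $y_t$ with probability

$$\begin{cases}r_j&\text{if }y_t=0,\\2r_j\,\mathbf 1\{u_t^j>0\}&\text{if }y_t=1.\end{cases}$$

This is well defined because $u_t^j$ depends only on earlier letters. The prior probability of skip is at least $3/4$. A round with $y_t=0$ thus contributes at most $2/n$ to the relative entropy. A round with $y_t=1$ contributes at most $2/n+2r_j(1+\ln n)$. By Step 2 and $r_j\bar pn\ge1$,

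$$\mathrm{KL}(\nu_j\,\|\,\text{prior of level }j)\le2+2r_jn_1(1+\ln n)\lesssim Zr_j\bar pn\ln n. \tag{9}$$

Put

$$\Delta_j=\mathbb E\sum_tu_t^j,\qquad A_j=\mathbb E\sum_{t:\,y_t=1}|u_t^j|.$$

Under $\nu_j$, the copy receives only true examples, at most $2r_jn$ of them in expectation. Its expected regret against $f$ on these examples is at least $r_j(\Delta_j+A_j)$, because $2u\mathbf 1\{u>0\}=u+|u|$. This regret is also at most $V(1+2r_jn/m)\le3V$. Hence

$$\Delta_j+A_j\le B_j, \tag{10}$$

where $B_j=3V/r_j$ for $j\ge1$. By (8), the same inequality holds for $j=0$. The regret in the band is $\Delta_0$.

**Step 4: chaining.** Apply Lemma 1(a) at level $j$, with independent scripts drawn from $\nu_j$ and $\nu_{j-1}$. Since $|d_t|\le2$, the stakes satisfy

$$8h_t^2v(p_t)\le64\mu_j^2\tau|d_t|\le\mu_j\eta_jp_t|d_t|.$$

Dividing by $\mu_j$ and using (9), we get

$$\Delta_{j-1}-\Delta_j=\mathbb E\sum_td_t(y_t-p_t)\le\eta_j\,\mathbb E\sum_t|d_t|\,y_t+CZ\tau m\ln n.$$

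When $y_t=1$, we have $|d_t|\le2(1-p_t)|d_t|=2|u_t^j-u_t^{j-1}|$. The first term on the right is therefore at most $2\eta_j(A_{j-1}+A_j)$. By (10),

$$(1+2\eta_j)\Delta_{j-1}\le(1-2\eta_j)\Delta_j+2\eta_j(B_{j-1}+B_j)+CZ\tau m\ln n.$$

For $j\ge2$, we have $2\eta_j(B_{j-1}+B_j)=9Vn/m$. For $j=1$, this quantity is at most $(CZ+3V)n/m$, because $r_1\bar pn<2$. Since $2\eta_j\le1$ and $V,Z\ge1$, taking positive parts gives

$$\Delta_{j-1}^+\le\Delta_j^++CZ\Big(\frac{Vn}m+\tau m\ln n\Big).$$

Finally, $\Delta_J\le B_J=3Vn/m$.

Sum over the $O(\ln n)$ levels and the $O(\ln n)$ bands. On every play, the regret against every $f$ is at most

$$CZ\ln^3n\,\Big(\frac{Vn}m+\tau m\Big).$$

Taking expectations proves the first claim. The second follows with $m=\lceil(n/\tau)^{1/(2-\alpha)}\rceil$. □

*Proof of Theorem 6.* Take $\mathcal A=[\delta,2\delta]$, with $\ell(a,1)=\ln(2\delta/a)$ and $\ell(a,0)=-\ln(1-a)$. This is the logarithmic loss up to a term depending only on $y$. Let $\mathcal F$ consist of all functions from $K$ points to $\{\delta,2\delta\}$.

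With clean labels, the uniform Bayesian mixture has regret at most $K\ln2$. Always predicting $2\delta$ has regret at most $2\delta$ per round. This proves the bound on $V_m$.

For the lower bound, choose $f\in\mathcal F$ uniformly. Present each point in turn for $n_0=1+\lfloor\rho_0\tau/(4\delta^2)\rfloor$ rounds, with independent labels of mean $f(x)$. Stop after $\min\{n,Kn_0\}$ rounds.

Since $v(\delta)\ge\rho_0\tau/2$, the two possible laws of one noisy label have relative entropy at most $\delta^2/v(\delta)\le2\delta^2/(\rho_0\tau)$. Before each prediction, the two possible laws of the learner's observations are therefore within total variation $1/2$, by Pinsker's inequality.

Relative entropy dominates squared Hellinger distance, so every $a\in(0,1)$ satisfies

$$[\ell(a,\delta)-\ell(\delta,\delta)]+[\ell(a,2\delta)-\ell(2\delta,2\delta)]\ge\tfrac12\big(\sqrt{2\delta}-\sqrt\delta\big)^2\ge\delta/12.$$

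Each round thus costs at least $\delta/48$ in expectation, which gives the lower bound.

For the final statement, take

$$\delta=(\rho_0\tau/n)^{\frac{1-\alpha}{2-\alpha}},\qquad K=\big\lfloor\delta^{-\frac\alpha{1-\alpha}}\big\rfloor.$$

Then $\min\{K,2\delta m\}\le K^{1-\alpha}(2\delta m)^\alpha\le2m^\alpha$, and $K\rho_0\tau/\delta\ge\delta n/2$. □

*Proof of Corollary 7.* The class has a uniform $\eta$-cover of logarithmic size $O(\eta^{-d})$. As in Wu et al. [2022], replace each element $g$ of the cover by $(g+\eta)/(1+2\eta)$, and take the Bayesian mixture. This gives $V_m\le2\eta m+O(\eta^{-d})$, and hence $V_m=O(m^{d/(d+1)})$. Applying Theorem 5 to the loss divided by $\ln n$ proves the upper bound.

For the lower bound, assume $\rho_0>0$ by symmetry, and take $\delta=n^{-1/(d+2)}$. For large $n$, every assignment of values in $\{\delta,2\delta\}$ to a grid of spacing $\delta$ extends to a member of $\mathcal F$. The argument for Theorem 6 allows any prediction in $(0,1)$, so it applies with $K=\lfloor1/\delta\rfloor^d$. It gives $\tilde V_n=\Omega\big(n^{(d+1)/(d+2)}\big)$. □
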